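# A Product Formula for Central Binomial Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skorski showed that the $d$-th central moment of $\mathrm{Binom}(n,p)$ is a polynomial in $\sigma^2=p(1-p)$, times $1-2p$ when $d$ is odd. We prove that for all integers $n\ge1$ and $d\ge2$ this polynomial has only real and simple zeros. Apart from the factors $n\sigma^2$ and $1-2p$, the moment is therefore a product of terms $1+\lambda_j\sigma^2$, each positive for $0\le p\le1$. The signs of the $\lambda_j$ are determined by the zeros of a Laguerre polynomial, and the $\lambda_j$ of consecutive orders interlace. As applications we compare each odd moment with the preceding even one, with optimal constants, and we estimate all central moments of integer order $d\ge2$ up to a factor independent of $n$, $p$ and $d$. Skorski's estimate covers even orders and leaves a factor exponential in $d$.

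**Keywords:** Binomial Distribution · Central Moments · Real-Rooted Polynomials · Interlacing

## 1 Introduction

### 1.1 Background and Related Work

High moments of the binomial distribution are a basic input to the moment method and to the theory of Bernstein polynomials. Knoblauch [9] expressed them through Stirling numbers. Skorski [13] showed that the central moments are better described in the variable $\sigma^2=p(1-p)$: the moment of order $d$ lies in $\mathbb Z[n,\sigma^2]$ for even $d$, and in $(1-2p)\mathbb Z[n,\sigma^2]$ for odd $d$. He also wrote it as a sum over compositions of $d$, whose terms are non-negative for $p\le\frac12$, and used this to estimate the $d$-th root of an even moment up to a constant factor.

Two questions remain. The first concerns the structure of the variance polynomial. Its coefficients have mixed signs in general, and the cancellation-free sum in [13] has exponentially many terms. A factorization into positive linear terms would avoid both drawbacks, but it requires the zeros to be real. The closest result we know is due to Bóna and Mező [2]. They proved real-rootedness for the polynomials counting set partitions without singletons, which are the central moments of the Poisson law [12]. We have found no such result for finite $n$.

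The second question concerns size. An estimate of the $d$-th root, as in [13] or in Latała's general inequality [10], fixes the moment only up to a factor $C^d$. It also says nothing about the cancellation in odd moments. The sharper results of Ahle [1] and Leppälä [11] concern raw moments. Elezović [6] gives complete expansions of odd absolute central moments, for fixed order and for $p$ bounded away from $0$ and $1$.

### 1.2 Summary of Contributions

For all $n\ge1$ and integer orders $d\ge2$ we obtain:

- a **product formula**, which splits the variance polynomial into real linear factors;
- a **sign rule and interlacing** for these factors;
- **optimal comparison constants** between an odd moment and the preceding even one;
- **two-sided bounds with absolute constants** on the moments themselves, odd orders included.

### 1.3 Preliminaries

**Moments.** Let $S\sim\mathrm{Binom}(n,p)$ with $n\ge1$, and write
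$$q=1-p,\quad \sigma^2=pq,\quad \delta=q-p,\quad X=S-np,\quad \mu_d=\mathbb E[X^d],\quad m=\lfloor d/2\rfloor .$$
Note that $\delta^2+4\sigma^2=1$. Exchanging $p$ and $q$ multiplies $\mu_d$ by $(-1)^d$, so it suffices to state bounds for $p\le\frac12$. We write $x_+=\max(x,0)$, and $x^{\underline k}$ for the falling power.

**Size-biasing.** We have $X=\xi_1+\dots+\xi_n$, where the $\xi_l$ are independent copies of a variable $\xi$ equal to $q$ with probability $p$ and to $-p$ otherwise. Put $B=p-\xi_2-\dots-\xi_n$, so that $np-B\sim\mathrm{Binom}(n-1,p)$. Symmetry of the summands and conditioning on $\xi_1$ give the standard identity
$$\mathbb E[-X\varphi(-X)]=n\sigma^2\,\mathbb E[\varphi(B)-\varphi(B-1)].\tag{1}$$

**Laguerre polynomials.** With $r=\min(n,d)$, let
$$\Lambda_d(a)=\sum_{j=0}^{r}(-1)^j j!\binom nj\binom dj a^{d-j}=(-1)^r r!\,a^{d-r}L_r^{(|n-d|)}(a).$$
The Laguerre polynomial $L_r^{(\alpha)}$ has $r$ simple positive zeros when $\alpha>-1$ [14]. We list the zeros of $\Lambda_d$ as
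$$a_1>\dots>a_r>0=a_{r+1}=\dots=a_d .$$

### 1.4 Results

#### Factorization of Central Moments

**Theorem 1 (Product Formula).** *Let $n\ge1$ and $d\ge2$ be integers. There are real algebraic integers $\lambda_1>\dots>\lambda_{m-1}>-4$, depending only on $n$ and $d$, such that for all $p$*
$$\mu_d=n\sigma^2\,(1-2p)^{d-2m}\prod_{j=1}^{m-1}\bigl(1+\lambda_j\sigma^2\bigr).$$
*Moreover:*

*(a) $\lambda_j$ is positive, zero or negative according as $a_{j+1}$ is greater than, equal to or less than $n$.*

*(b) If $\lambda_j'$ are the corresponding numbers for $n$ and $d+1$, then $\lambda_1'>\lambda_1>\lambda_2'>\lambda_2>\cdots$, as far as the terms are defined.*

Since $0\le\sigma^2\le\frac14$ on $[0,1]$, every factor $1+\lambda_j\sigma^2$ is positive there. In the variable $p$, the theorem shows that all complex zeros of $\mu_d$ are simple, and that each is real or has real part $\frac12$. Table 1 lists the first cases.

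| $d$ | the numbers $\lambda_j$ |
|---|---|
| 4 | $3n-6$ |
| 5 | $10n-12$ |
| 6 | $\frac12\bigl(25n-30\pm\sqrt{565n^2-980n+420}\bigr)$ |
| 7 | $28n-30\pm\sqrt{679n^2-1218n+540}$ |

*Table 1. Factors of the central moments. For $d=2,3$ the product is empty.*

**Remark 1 (Extreme Cases).** For $n=1$ we have $\mu_d=pq\,(q^{d-1}-(-p)^{d-1})$, which gives $\lambda_j=-4\sin^2\frac{\pi j}{d-1}$. So the bound $-4$ cannot be raised. Letting $n\to\infty$ with $n\sigma^2$ fixed recovers the real-rootedness theorem of [2].

**Corollary 1 (Positivity and Concavity).** *For $n\ge1$ and $d\ge2$,*
$$\mu_d=n\sum_{k=0}^{m-1}c_k\,\sigma^{2k+2}\,\delta^{d-2k-2},$$
*where the $c_k$ are positive integers depending only on $n$ and $d$, and $c_k/\binom{m-1}{k}$ is log-concave in $k$. For even $d$, the function $\mu_d^{2/d}$ is concave in $\sigma^2\in[0,\frac14]$.*

Non-negativity of the $c_k$ alone also follows from Flajolet's path expansion [7] for the moments of the Krawtchouk weight. The log-concavity and concavity use Theorem 1.

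#### Comparison of Odd and Even Moments

**Theorem 2 (Consecutive Moments).** *Let $n\ge1$, let $d\ge2$ be even and let $0<p<\frac12$. Then*
$$1\le\frac{\mu_{d+1}}{(1-2p)\,\mu_d}\le\min\Bigl\{\frac{d(d+1)}6,\ \frac{n(d+1)}2\Bigr\}.$$
*For $d\ge4$ the ratio is strictly increasing in $p$. For each $d$, the constants $1$ and $d(d+1)/6$ are the best ones valid for all $n$ and $p$.*

#### Bounds up to Absolute Constants

For integers $k$ with $np<k\le n$ put $\omega_k=\min\{\sqrt k,\ \sqrt{n-k},\ (k-np)/\sqrt d\}$, and define
$$M=\max_{np<k\le n}\,(1+\omega_k)\,(k-np)^d\binom nk p^kq^{n-k},\qquad \theta=\frac{(1-2p)\,d^{3/2}}{\sqrt{d+n\sigma^2}} .$$

**Theorem 3 (Uniform Two-Sided Bounds).** *Let $n\ge1$ and $d\ge2$ be integers, and let $0<p\le\frac12$.*

*(a) We have $M/23\le\mathbb E|X|^d\le40M$.*

*(b) For odd $d$ we have $\frac1{600}\min\{1,\theta\}\le\mu_d/\mathbb E|X|^d\le4\min\{1,\theta\}$.*

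Thus $\mu_d=\Theta(1)\cdot M$ for even $d$, and $\mu_d=\Theta(1)\cdot\min\{1,\theta\}\,M$ for odd $d$, uniformly in all parameters. Part (a) is a discrete version of Laplace's method. Part (b) measures the cancellation between the two tails, and its upper bound rests on Theorem 2. We have not optimized the constants.

### 1.5 Organization

Section 2 proves Theorem 1 and Corollary 1. Section 3 proves Theorems 2 and 3, and Section 4 concludes.

## 2 Proofs

In this section $p$ is a complex variable. We detach the centre from the mean and study
$$F_d(p,w)=\sum_{k=0}^n\binom nk p^kq^{n-k}(k-w)^d,\qquad \mu_d=F_d(p,np).$$
We follow the zeros of $F_d$ along two families of curves, one with $p<0$ and one with $\operatorname{Re}p=\frac12$. The two families have the same slopes at infinity. As a result, each index $j=2,\dots,m$ contributes one factor of the product.

### 2.1 The Variance Polynomial

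Let $\Delta$ be the forward difference in $t$. Since $\mathbb E f(S)=(1+p\Delta)^nf(0)$, we have
$$F_d(p,w)=\sum_{j=0}^{r}\binom nj p^j\,\Delta^j(t-w)^d\big|_{t=0}.$$
The $j$-th difference has leading term $d^{\underline j}(-w)^{d-j}$. Therefore $F_d$ has degree at most $r$ in $p$, and
$$F_d(p,w)=(-p)^d\Lambda_d(w/p)+\text{terms of total degree less than }d.\tag{2}$$

We recall the representation of [13] in the normalization we need. Let $d\ge2$. By (1),
$$\frac{\mu_d}{n\sigma^2}=\mathbb E\bigl[(1-B)^{d-1}-(-B)^{d-1}\bigr].$$
This polynomial lies in $\mathbb Z[p]$ and equals $1$ at $p=0$. By (2) its degree is at most $d-2$.

Since $p^2=p-\sigma^2$, every element of $\mathbb Z[p]$ is uniquely of the form $V(\sigma^2)+pW(\sigma^2)$ with integer polynomials $V,W$. Symmetry under $p\leftrightarrow q$ forces $W=0$, and antisymmetry forces $W=-2V$. Hence
$$\mu_d=n\sigma^2\delta^{d-2m}R_d(\sigma^2),\qquad R_d\in\mathbb Z[s],\quad R_d(0)=1,\quad \deg R_d\le m-1 .$$
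Put $Q_d(\lambda)=\lambda^{m-1}R_d(-1/\lambda)$, a monic integer polynomial of degree $m-1$. The numbers $\lambda_j$ of Theorem 1 will be its roots.

The value $Q_d(0)$ is a non-zero multiple of the coefficient of $p^d$ in $\mu_d$. So (2) gives
$$Q_d(0)=0\iff\Lambda_d(n)=0.\tag{3}$$
The generating function $\sum_{d\ge0}\Lambda_d(n)u^d/d!=e^{nu}(1-u)^n$ yields
$$\Lambda_{d+1}(n)=d\,\Lambda_d(n)-nd\,\Lambda_{d-1}(n).$$
As $\Lambda_0=1$, two consecutive values $\Lambda_d(n)$ and $\Lambda_{d+1}(n)$ cannot both vanish.

### 2.2 Zeros on the Negative Axis

The next proof adapts the Rolle argument of Harper [8].

**Proposition 1.** *For $d\ge1$ and $w<0$, the polynomial $F_d(\cdot,w)$ has $r$ simple negative zeros $p_1^{(d)}(w)>\dots>p_r^{(d)}(w)$, which are continuous in $w$. Set $p_j^{(d)}=-\infty$ for $j>r$. Then:*

*(i) $p_j^{(d+1)}\ge p_j^{(d)}\ge p_{j+1}^{(d+1)}$, and each inequality is strict unless both of its sides are $-\infty$;*

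*(ii) for $2\le j\le r$, the zero $p_j^{(d)}(w)$ has a negative limit as $w\to0^-$;*

*(iii) for $j\le r$, we have $p_j^{(d)}(w)/w\to1/a_j$ as $w\to-\infty$.*

*Proof.* Differentiating the binomial weights gives $F_{d+1}=pq\,\partial_pF_d+(np-w)F_d$. For $p<0$ put
$$G(p)=(-p)^{-w}(1-p)^{w-n}F_d(p,w).$$
Then
$$G'(p)=(-p)^{-w}(1-p)^{w-n}\,\frac{F_{d+1}(p,w)}{pq}.$$
We use induction, starting from $F_0=1$. The function $G$ vanishes at the $r$ zeros of $F_d$ and tends to $0$ as $p\to0^-$. If $d<n$, it also tends to $0$ as $p\to-\infty$.

Rolle's theorem gives a zero of $F_{d+1}$ in each of the $\min(n,d+1)$ gaps between these points. The polynomial $F_{d+1}(\cdot,w)$ is non-zero at $p=0$ and has degree at most $\min(n,d+1)$. So these are all its zeros, and they are simple. This proves the first assertion and (i).

The raw moment $F_d(p,0)=\sum_{j=1}^r\genfrac\{\}{0pt}{}{d}{j}n^{\underline j}p^j$, written here with Stirling numbers of the second kind, has degree $r$ and a simple zero at $0$. Hence the zeros converge as $w\to0^-$, and only the largest tends to $0$. This is (ii).

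By (2), $w^{-d}F_d(wz,w)\to(-z)^d\Lambda_d(1/z)$ coefficientwise as $w\to-\infty$. The limit has degree $r$ and zeros $1/a_1<\dots<1/a_r$. This is (iii). ∎

### 2.3 Zeros on the Line $\operatorname{Re}p=\frac12$

For real $x$ put $p=(1-ix)/2$, so that $q=\bar p$ and $\sigma^2=(1+x^2)/4$. Define
$$(U_xP)(y)=p\,P(y-i)+q\,P(y+i),\qquad A_d(x,y)=U_x^n\,y^d .$$
Expanding the power of $U_x$ shows that
$$F_d\Bigl(\frac{1-ix}2,\frac{n-iy}2\Bigr)=(i/2)^dA_d(x,y).\tag{4}$$
The condition $w=np$ becomes $y=nx$. That operators like $U_x$ preserve real zeros is classical (see de Bruijn [3]). We include the argument because we need the zeros to be simple.

**Proposition 2.** *For $d\ge1$ and real $x$, the polynomial $A_d(x,\cdot)$ is monic and has $d$ simple real zeros $y_1^{(d)}(x)>\dots>y_d^{(d)}(x)$, which are continuous in $x$. Moreover:*

*(i) $y_j^{(d+1)}>y_j^{(d)}>y_{j+1}^{(d+1)}$;*

*(ii) $y_j^{(d)}(0)>0$ for $j\le m$;*

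*(iii) $y_j^{(d)}(x)/x\to a_j$ as $x\to+\infty$.*

*Proof.* Let $P$ be monic of degree $d$ with only real zeros. Since $p+q=1$ and $q=\bar p$, the polynomial $U_xP$ is real and monic of degree $d$. As $y$ runs through $\mathbb R$, a continuous argument $\psi(y)$ of $P(y+i)$ decreases strictly from $d\pi$ to $0$. Also
$$(U_xP)(y)=2|q|\,|P(y+i)|\cos\bigl(\psi(y)+\arctan x\bigr).$$
Because $|\arctan x|<\pi/2$, this vanishes at $d$ distinct real points. Applying this $n$ times to $y^d$ proves the first assertion.

The operator $U_x$ commutes with $\partial_y$. Hence $\partial_yA_{d+1}=(d+1)A_d$, and (i) follows from Rolle's theorem. The operator $U_0$ preserves parity, so the simple zeros of $A_d(0,\cdot)$ are symmetric about $0$, which gives (ii). By (2) and (4), $x^{-d}A_d(x,xa)\to\Lambda_d(a)$ coefficientwise as $x\to+\infty$, which gives (iii). ∎

### 2.4 Proof of Theorem 1

Let $I=(-4,0)\cup(0,\infty)$. For $\lambda\in I$ we solve $\sigma^2=-1/\lambda$, and define $g_j^{(d)}(\lambda)$ for $1\le j\le d$ as follows.

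- If $\lambda>0$, take $p=\frac12\bigl(1-\sqrt{1+4/\lambda}\bigr)<0$ and put $g_j^{(d)}(\lambda)=p_j^{(d)}(np)-p$. Here $p\to-\infty$ as $\lambda\to0^+$, and $p\to0^-$ as $\lambda\to\infty$.
- If $-4<\lambda<0$, take $x=\sqrt{-4/\lambda-1}>0$ and $p=(1-ix)/2$, and put $g_j^{(d)}(\lambda)=y_j^{(d)}(x)-nx$. Here $x\to0$ as $\lambda\to-4$, and $x\to\infty$ as $\lambda\to0^-$.

We omit the superscript while $d$ is fixed. On each component of $I$, the function $g_j$ is continuous or identically $-\infty$. In both cases above $\sigma^2\delta\ne0$, so
$$Q_d(\lambda)=0\iff g_j(\lambda)=0\text{ for some }j\qquad(\lambda\in I).\tag{5}$$
We have $g_j\ge g_{j+1}$, and two different $g_j$ never vanish at the same point.

**One root for each index.** Fix $2\le j\le m$. By part (ii) of the two propositions, $g_j>0$ near $-4$ and $g_j<0$ near $+\infty$. There are three cases.

1. Suppose $a_j>n$. Then $j\le r$, and Proposition 1(iii) gives $g_j/p\to n/a_j-1<0$ as $\lambda\to0^+$. So $g_j>0$ just to the right of $0$, and $g_j$ has a zero $\zeta_j\in(0,\infty)$.
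2. Suppose $a_j<n$. Proposition 2(iii) gives $g_j/x\to a_j-n<0$ as $\lambda\to0^-$. So $g_j<0$ just to the left of $0$, and $g_j$ has a zero $\zeta_j\in(-4,0)$.
3. Suppose $a_j=n$. Put $\zeta_j=0$, which is a root of $Q_d$ by (3). This case occurs for at most one $j$, since the positive zeros of $\Lambda_d$ are simple.

The numbers $\zeta_2,\dots,\zeta_m$ are therefore $m-1$ distinct roots of $Q_d$ in $(-4,\infty)$. As $Q_d$ has degree $m-1$, they are all of its roots. Thus $R_d(s)=\prod_{j=2}^m(1+\zeta_js)$, and the $\zeta_j$ are algebraic integers.

**Ordering.** By (5), any zero of $g_j$ in $I$ equals some $\zeta_l$. Then $g_l$ vanishes there too, so $l=j$. Hence $g_j$ has no zero in $I$ other than $\zeta_j$. Together with the signs found above, this gives
$$\operatorname{sgn}g_j(\lambda)=\operatorname{sgn}(\zeta_j-\lambda)\qquad(\lambda\in I,\ 2\le j\le m).\tag{6}$$
If $\zeta_j<\zeta_{j+1}$, a point of $I$ between them would have $g_j<0<g_{j+1}$, which is impossible. So $\zeta_2>\dots>\zeta_m$. Setting $\lambda_j=\zeta_{j+1}$ proves the product formula and (a).

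**Interlacing.** Part (i) of the two propositions gives $g_j^{(d+1)}\ge g_j^{(d)}\ge g_{j+1}^{(d+1)}$ on $I$, with strict inequality between finite values. By (6), as in the previous step,
$$\zeta_j^{(d+1)}\ge\zeta_j^{(d)}\ge\zeta_{j+1}^{(d+1)}$$
whenever the terms compared are defined. Equality at a point of $I$ would make two of the compared functions vanish together, contrary to strictness. Equality at $0$ would give $\Lambda_d(n)=\Lambda_{d+1}(n)=0$ by (3), which was excluded in Section 2.1. This proves (b). ∎

### 2.5 Proof of Corollary 1

Write $1+\lambda_j\sigma^2=\delta^2+(\lambda_j+4)\sigma^2$ and expand the product. Then $c_k$ is the $k$-th elementary symmetric function of the positive numbers $\lambda_j+4$. These are the roots of the monic integer polynomial $Q_d(\lambda-4)$, so $c_k$ is a positive integer. The log-concavity is Newton's inequality.

For $d=2m$, the quantity $\mu_d^{1/m}$ is the geometric mean of $m$ affine functions of $\sigma^2$ that are non-negative on $[0,\frac14]$. It is therefore concave. ∎

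## 3 Applications

### 3.1 Proof of Theorem 2

Since $d=2m$, the products for $d$ and $d+1$ both have $m-1$ factors, and
$$\frac{\mu_{d+1}}{\delta\mu_d}=\prod_{j=1}^{m-1}\frac{1+\lambda_j'\sigma^2}{1+\lambda_j\sigma^2}.$$
As $\lambda'_j>\lambda_j>-4$, each quotient is positive and strictly increasing in $\sigma^2\in[0,\frac14]$. This gives the monotonicity, and the lower bound $1$, which is approached as $p\to0$.

It remains to bound the value $\rho$ of the product at $\sigma^2=\frac14$. It equals $\partial_\delta\mu_{d+1}/\mu_d$ at $\delta=0$. We have $\mathbb E\,e^{2uX}=e^{n\delta u}(\cosh u-\delta\sinh u)^n$, whose derivative in $\delta$ at $0$ is
$$H(u)=n\,(u\cosh u-\sinh u)\cosh^{n-1}u .$$
Therefore
$$\rho=\frac{d+1}2\cdot\frac{[u^{d+1}]H(u)}{[u^d]\cosh^nu}.$$
The series $u\cosh u-\sinh u=\sum_{k\ge1}2k\,u^{2k+1}/(2k+1)!$ is dominated coefficientwise by $u\cosh u$, and also by $\frac13u^2\sinh u$. Hence $H$ is dominated by $nu\cosh^nu$ and by $\frac13u^2(\cosh^nu)'$. The quotient of coefficients is thus at most $\min\{n,d/3\}$, which proves the upper bound.

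As $n\to\infty$ with $d$ fixed, the numerator is asymptotic to $\frac n3(n/2)^{m-1}/(m-1)!$ and the denominator to $(n/2)^m/m!$. Their quotient tends to $d/3$, so the constant $d(d+1)/6$ is optimal. ∎

### 3.2 Proof of Theorem 3(a)

We first compare the two tails. The following is an instance of the third-order convex ordering (see [4]).

**Proposition 3.** *Let $0<p\le\frac12$, and let $f$ have a convex derivative. Then $\mathbb Ef(a+\xi)\ge\mathbb Ef(a-\xi)$ for every real $a$. Consequently $\mathbb Ef(\pm\xi_1\pm\dots\pm\xi_l)$ is smallest when all signs are negative.*

*Proof.* Put $g(z)=f(a+z)-f(a-z)$. Then
$$\mathbb Ef(a+\xi)-\mathbb Ef(a-\xi)=\sigma^2\Bigl(\frac{g(q)}q-\frac{g(p)}p\Bigr).\tag{7}$$
The derivative $g'(z)=f'(a+z)+f'(a-z)$ is non-decreasing for $z\ge0$, and $g(0)=0$. So $g(z)/z$ is non-decreasing and (7) is non-negative. For the last assertion, change the signs one at a time. ∎

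Taking $f(x)=x_+^d$ gives
$$\mathbb EX_+^d\le\mathbb E|X|^d\le2\,\mathbb EX_+^d.\tag{8}$$
Put $t_k=(k-np)_+^d\Pr[S=k]$, so that $\mathbb EX_+^d=\sum_kt_k$. For $np<j\le n$ let
$$\gamma_j=\log\frac{t_j^2}{t_{j-1}t_{j+1}}.$$
If $j-np>1$ and $j<n$, then
$$\gamma_j=\log\Bigl(1+\frac1j\Bigr)+\log\Bigl(1+\frac1{n-j}\Bigr)-d\log\Bigl(1-\frac1{(j-np)^2}\Bigr),$$
and otherwise $\gamma_j=\infty$. Hence $(t_k)$ is log-concave, and
$$\gamma_j\ge\frac1{2\omega_j^2}\ \text{ always},\qquad \gamma_j\le\frac4{\omega_j^2}\ \text{ if }\omega_j\ge1.\tag{9}$$
For the second bound we used $(j-np)^2\ge d\ge2$. Note also that $|\omega_j-\omega_k|\le|j-k|$.

**Lower bound.** Fix $np<k\le n$. If $\omega_k<2$, then $\sum_jt_j\ge(1+\omega_k)t_k/3$.

Suppose $\omega_k\ge2$. Every integer $j$ with $|j-k|\le\omega_k/2$ lies in $(np,n]$ and has $\omega_j\ge\omega_k/2$. So $\gamma_j\le16/\omega_k^2$ by (9). For $1\le l\le\omega_k/2$ we obtain
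$$\log\frac{t_k^2}{t_{k-l}t_{k+l}}=\sum_{|v|<l}(l-|v|)\gamma_{k+v}\le\frac{16l^2}{\omega_k^2}\le4 .$$
Thus $t_{k-l}+t_{k+l}\ge2e^{-2}t_k$, and summing over $l$ gives
$$\sum_jt_j\ge e^{-2}(\omega_k-1)t_k\ge\frac{(1+\omega_k)t_k}{3e^2}.$$
Since $3e^2<23$, we conclude that $\mathbb EX_+^d\ge M/23$.

**Upper bound.** Let $k$ maximize $t_k$, and put $L=\lfloor\omega_k\rfloor+1$. Suppose $t_{k+L}>0$. For $1\le l\le L$ we have $\omega_{k+l}\le2L$, so $\gamma_{k+l}\ge1/(8L^2)$. Since $t_{k+1}\le t_k$, this gives $t_{k+L+1}/t_{k+L}\le e^{-1/(8L)}$. By log-concavity, later ratios are no larger. Therefore
$$\sum_{l\ge0}t_{k+l}\le\Bigl(L+\frac1{1-e^{-1/(8L)}}\Bigr)t_k\le10L\,t_k .$$
This bound is trivial if $t_{k+L}=0$. The same argument applies to the left of $k$. Hence $\mathbb EX_+^d\le20Lt_k\le20M$, and (8) completes the proof. ∎

### 3.3 Proof of Theorem 3(b)

For $p=\frac12$ both $\mu_d$ and $\theta$ vanish, so assume $p<\frac12$. Here $d=2m+1\ge3$.

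**Upper bound.** Put $k=\min(m,n)$. Theorem 2 gives $\mu_d\le\frac12\delta dk\,\mu_{d-1}$.

All moments of $\xi$ are non-negative. Keeping only products of squares in the expansion of $\mathbb EX^{2k}$ gives
$$\mu_{2k}\ge n^{\underline k}\,(2k-1)!!\,\sigma^{2k}\ge(kn\sigma^2/e^2)^k .$$
So $\|X\|_d\ge\|X\|_{2k}\ge\sqrt{kn\sigma^2}/e$. Since $\mu_{d-1}\le\mathbb E|X|^d/\|X\|_d$, it follows that
$$\frac{\mu_d}{\mathbb E|X|^d}\le\frac e2\,\delta d\sqrt{\frac k{n\sigma^2}}=\frac e2\,\theta\,\sqrt{\frac k{n\sigma^2}+\frac kd}.$$
If $\delta\le\frac12$, then $\sigma^2\ge\frac3{16}$ and $k/(n\sigma^2)\le\frac{16}3$. If $n\sigma^2\ge d$, then $k/(n\sigma^2)\le\frac12$. In both cases the right side is at most $4\theta$, since $k/d\le\frac12$. In the remaining case $\theta>d/(2\sqrt2)>1$. As $\mu_d\le\mathbb E|X|^d$ always holds, the upper bound follows.

**Lower bound for $d=3$.** We have $\mu_3=n\sigma^2\delta$ and
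$$\mathbb E|X|^3\le\sqrt{\mu_2\mu_4}\le n\sigma^2\sqrt{1+3n\sigma^2}.$$
Hence $\mu_3/\mathbb E|X|^3\ge\theta/9$.

**Lower bound for $d\ge5$.** Let $f(x)=x_+^d$ and $h(a)=\mathbb Ef(a+\xi)-\mathbb Ef(a-\xi)$. In the notation of (7),
$$\Bigl(\frac{g(z)}z\Bigr)'=z^{-2}\int_0^zu\,g''(u)\,du,\qquad g''(u)=\int_{-u}^uf'''(a+v)\,dv .$$
Therefore
$$h(a)=\frac{\sigma^2}2\int_p^q\int_{-z}^z\Bigl(1-\frac{v^2}{z^2}\Bigr)f'''(a+v)\,dv\,dz.\tag{10}$$
Since $d\ge5$, the function $f'''$ has a convex derivative, and hence so does $h$.

We pass from $-X$ to $X$ one summand at a time, as in Lindeberg's replacement method. Applying Proposition 3 to $h$ gives
$$\mu_d=\mathbb Ef(X)-\mathbb Ef(-X)=\sum_{l=1}^n\mathbb E\,h\Bigl(\sum_{j<l}\xi_j-\sum_{j>l}\xi_j\Bigr)\ge n\,\mathbb E\,h(B-p).\tag{11}$$

Next we bound $h$ pointwise. Let $b>0$ and $\eta=b/(2(b+d))$, so that $\eta\le\min\{\frac12,\frac b{2d}\}$. In (10) keep only $z\in[\frac12,q]$, an interval of length $\delta/2$, and $v=\frac12-u$ with $0\le u\le\eta$. On this set $1-v^2/z^2\ge2u$ and
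$$f'''(b-p+v)\ge f'''(b-u)\ge\tfrac12d^{\underline3}\,b^{d-3}.$$
This yields
$$h(b-p)\ge\frac{\sigma^2\delta\,d^{\underline3}}{32}\cdot\frac{b^{d-1}}{(b+d)^2}.$$
Put $D_k(b)=b_+^k-(b-1)_+^k$. For $b>0$ we have
$$D_{d-1}(b)\le b^{d-1}\min\{1,d/b\}\le\frac{2d\,b^{d-1}}{b+d}.$$
For $b\le0$ we have $D_{d-1}(b)=0\le h(b-p)$. So for every real $b$,
$$h(b-p)\ge\frac{\sigma^2\delta\,(d-1)(d-2)}{64}\cdot\frac{D_{d-1}(b)}{b_++d}.\tag{12}$$

Let $\ell_k=\mathbb E(-X)_+^k>0$. By (1), $\ell_{k+1}=n\sigma^2\,\mathbb ED_k(B)$ for $k\ge1$. Also $b_+D_{d-1}(b)\le D_d(b)$. Combining (11), (12) and the Cauchy–Schwarz inequality gives
$$\mu_d\ge\frac{\delta\,(d-1)(d-2)}{64}\cdot\frac{\ell_d^2}{\ell_{d+1}+d\,\ell_d}.\tag{13}$$

It remains to bound $\ell_{d+1}$. On the event $\xi_1=-p$, which is independent of $B$, we have $-X=B$. Hence $\ell_d\ge q\,\mathbb EB_+^d$. Since $D_{d+1}(b)\le(d+1)b_+^d$, we get
$$\ell_{d+2}\le n\sigma^2(d+1)\,\ell_d/q\le4dn\sigma^2\ell_d .$$
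Thus $\ell_{d+1}\le\sqrt{\ell_d\ell_{d+2}}\le2\sqrt{dn\sigma^2}\,\ell_d$.

Insert this in (13), and use
$$(d-1)(d-2)\ge\tfrac{12}{25}d^2,\qquad d+2\sqrt{dn\sigma^2}\le\sqrt{5d(d+n\sigma^2)}.$$
The result is $\mu_d\ge\theta\,\ell_d/299$. Finally,
$$\mathbb E|X|^d=\mu_d+2\ell_d\le\Bigl(1+\frac{598}\theta\Bigr)\mu_d\le\frac{600\,\mu_d}{\min\{1,\theta\}}.\qquad∎$$

## 4 Conclusion

The variance polynomial of every central binomial moment of order at least two splits into real linear factors. The signs of the $\lambda_j$ are governed by Laguerre zeros, and consecutive orders interlace. Interlacing reduces the comparison of an odd moment with the preceding even one to the endpoints $p=0$ and $p=\frac12$. Together with a direct analysis of the tails, this determines these moments up to an absolute constant factor.

The $\lambda_j$ are the roots of an integer polynomial that can be computed by the algorithms of [13], or from the classical recurrence $\mu_{d+1}=pq\,(nd\,\mu_{d-1}+\partial_p\mu_d)$ (see [5]). We do not have a closed form for them for general $n$ and $d$.
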